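\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\E}{\mathbb E}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\title{More data speeds up training along an exact curve\\ in learning halfspaces over sparse vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Examples beyond the sample complexity limit can reduce training time. For agnostic learning of halfspaces over $k$-sparse vectors in $\{-1,1,0\}^n$, this is known as a separation between polynomial and superpolynomial time. The separation does not say how much time a given number of examples saves.

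We determine the whole tradeoff for every even $k\ge4$. With $O(n^\alpha)$ examples, $1\le\alpha\le k/2$, the class can be learnt to any fixed accuracy in time $2^{O(n^\beta)}$ for every $\beta>\frac{k-2\alpha}{k-2}$. This holds for every distribution, with no restriction on the weights. If the known algorithms for refuting random $k$XOR formulas are essentially optimal, then this exponent cannot be improved. The main tool is a new decomposition theorem: every hypergraph above the refutation threshold can be cut into dense pieces on which multilinear forms can be approximately \emph{optimized} in about the time needed to refute them.
\end{abstract}

\section{Introduction}

A learner pays in examples and in time, and a surplus of examples can make up for a shortage of time. This was first shown for classes built from cryptographic primitives \cite{DGR,Se,SST}. Daniely, Linial and Shalev-Shwartz \cite{DLS} then showed it for a natural class, halfspaces over sparse vectors. These results compare a sample size at which polynomial time suffices with one at which it does not. The object that Shalev-Shwartz, Shamir and Tromer \cite{SST} proposed to study is finer: the optimal training time as a function of the sample size.

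\begin{quotation}
{\em Question 1:} Can we determine, for a natural supervised learning problem and for {\em every} sample size, how much training time is needed?
\end{quotation}

This paper makes two contributions.
\begin{itemize}
\item We answer Question 1 for the classes of \cite{DLS}, for every even sparsity $k\ge4$. The algorithm is unconditional. The matching lower bound assumes that refuting random $k$XOR formulas is hard.
\item We prove a decomposition theorem for sparse hypergraphs (Proposition \ref{prop:pieces}). It does not involve halfspaces and may be useful elsewhere.
\end{itemize}

Let $C_{n,k}$ be the set of vectors in $\{-1,1,0\}^n$ with at most $k$ nonzero coordinates. The class $\ch_{n,k}$ consists of the functions $x\mapsto\sign(\inner{w,x}+b)$ on $C_{n,k}$, with $w\in\mathbb R^n$ and $b\in\mathbb R$. Learning is agnostic, improper and distribution free, and the accuracy $\epsilon$ is an arbitrary constant. Put
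\[
\beta_k(\alpha)=\frac{k-2\alpha}{k-2}.
\]
For even $k\ge4$ the picture is as follows.
\begin{enumerate}
\item The two ends are known. Exhaustive search learns from $O(n)$ examples in time $2^{\tilde O(n)}$. Polynomial time suffices with $\tilde O(n^{k/2})$ examples: treat each half of an instance as a single feature, and use the algorithm for $k=2$ \cite{HKS,DLS}.
\item With $O(n^\alpha)$ examples, time $2^{O(n^\beta)}$ suffices for every $\beta>\beta_k(\alpha)$ (Theorem \ref{thm:upper}).
\item Under Conjecture \ref{conj}, it suffices for no $\beta<\beta_k(\alpha)$ (Theorem \ref{thm:lower}).
\end{enumerate}
The figure shows the case $k=4$. The dashed line is the elementary bound $\frac{k-\alpha}{k-1}$, obtained by splitting the coordinates into groups and searching exhaustively on each $k$-tuple of groups.

\begin{center}
\begin{tikzpicture}[xscale=4,yscale=2]
\draw[->] (0.9,0)--(2.15,0) node[right]{examples};
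\draw[->] (0.9,0)--(0.9,1.2) node[above]{time};
\draw[very thick,blue] (1,1)--(2,0);
\draw[dashed] (1,1)--(2,0.667);
\node[below] at (1,0){$n$};\node[below] at (1.5,0){$n^{1.5}$};\node[below] at (2,0){$n^2$};
\node[left] at (0.9,1){$2^{n}$};\node[left] at (0.9,0.5){$2^{\sqrt n}$};\node[left] at (0.9,0){$\poly(n)$};
\end{tikzpicture}
\end{center}

Item 3 is a direct adaptation of the argument of \cite{DLS}. Item 2 is the main result.

{\bf Odd $k$.} Here we do not determine the curve. Since $C_{n,k}\subset C_{n,k+1}$, our theorems place the exponent between $\beta_k(\alpha)$ and $\beta_{k+1}(\alpha)$. For $k=3$ these are $3-2\alpha$ and $2-\alpha$.

\subsection{Earlier approaches, the difficulty, and our techniques}

The curve $\beta_k$ comes from refutation. Raghavendra, Rao and Schramm \cite{RRS} refute random $k$XOR formulas with $\tilde O(\ell(n/\ell)^{k/2})$ constraints in time $n^{O(\ell)}$. Kikuchi matrices, which are indexed by $\ell$-subsets of the variables, give simpler and sharper proofs \cite{WEM,SH}. Smooth tradeoffs are also known for unsupervised problems such as sparse PCA \cite{DKWB}. The closest work to ours is that of Guruswami, Kothari and Manohar \cite{GKM}, who obtain the same tradeoff for random signs on an \emph{arbitrary} hypergraph. Certificates of this kind lead to learning algorithms for tensors of low rank, as in \cite{BM}.

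The difficulty lies in the weights. A halfspace whose weights have $d$ digits is a combination of bounded rank one tensors with total coefficient $O(d)$, so this route multiplies the sample size by $d^2$. That is harmless for small weights, but members of $\ch_{n,k}$ may need $\Omega(n)$ digits. One can instead view a halfspace as a ranking of the $\ell$-subsets and apply \cite{HKS}. This loses a factor of about $\ell^2$, which for $k=4$ is more than the entire gain.

We therefore search for a good halfspace instead of relaxing the class. First we cut the sample into pieces on which the gradients of every multilinear form have a small net. To do so we run a random walk on multisets of vertices. If the walk spreads out, we decode the net from it. If it does not, an entropy argument finds a much smaller hypergraph that is still above the refutation threshold, and we continue there.

Next we use the nets to guess, for each vertex, a short list of candidates for its weight modulo a prime. The residues reveal linear relations among the weights themselves. These relations confine the weights to a space of dimension about $\ell$, which can be searched exhaustively however many digits the weights have.

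Several ingredients are borrowed. Lemma \ref{lem:walk} is the argument of \cite{ABS,St}. Passing from a large nonnegative solution to a product solution by conditioning follows \cite{BKS}. Nets of gradients appear as a complexity measure in \cite{CD}. The decoding step is an XOR lemma with little advice, in the spirit of \cite{IJKW}. The pruning of lists resembles the decoding of expander codes \cite{SS}, and the boosting step is that of \cite{KK}.

\section{Background and notation}

Logarithms are natural, $\sign(0)=1$, and $\tilde O$ hides powers of $\log n$. We use two facts about the Kullback--Leibler divergence. The first is the variational inequality
\begin{equation}\label{eq:dv}
\E_\nu\log\Phi\le\KL(\nu\|\mu)+\log\E_\mu\Phi\qquad(\Phi>0).
\end{equation}
The second follows from Maurey's concentration inequality for permutations \cite{Ma} by the duality of \cite{BG}.

\begin{lemma}\label{lem:transport}
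Let $\nu$ be a distribution on a product of symmetric groups acting on $N$ points in total, and let $\mu$ be uniform. There is a coupling of $\nu$ and $\mu$ in which the two permutations differ on $O(\sqrt{N\KL(\nu\|\mu)})$ points in expectation.
\end{lemma}

\subsection{Learning algorithms}

For a distribution $\cd$ on $C_{n,k}\times\{\pm1\}$, let $\Err_\cd(f)=\Pr_{(x,y)\sim\cd}(f(x)\ne y)$. A randomized algorithm \emph{learns $\ch_{n,k}$ to accuracy $\epsilon$} if for every $\cd$, given independent examples from $\cd$, it returns with probability at least $9/10$ a hypothesis $f$ with
\[
\Err_\cd(f)\le\min_{h\in\ch_{n,k}}\Err_\cd(h)+\epsilon.
\]
A time bound applies both to training and to evaluating $f$.

\subsection{Refuting random $k$XOR formulas}

A $k$XOR constraint on $\psi\in\{\pm1\}^n$ has the form $\prod_{i\in I}\psi_i=b$, where $|I|=k$ and $b=\pm1$. In a random formula the constraints are independent and uniform. An algorithm \emph{refutes} random formulas of a given size if it has two properties:
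\begin{itemize}
\item If some assignment satisfies at least $3/4$ of the constraints, it answers ``exceptional'' with probability at least $3/4$.
\item On a random formula it answers ``typical'' with probability $1-o(1)$.
\end{itemize}

\begin{conjecture}\label{conj}
Let $k\ge3$, $1<\alpha<k/2$ and $\beta<\beta_k(\alpha)$. No algorithm running in time $2^{O(n^\beta)}$ refutes random $k$XOR formulas with $\lceil n^\alpha\rceil$ constraints.
\end{conjecture}

This says that the exponent in \cite{RRS} is optimal. It is known to hold for sum-of-squares algorithms \cite{KMOW}.

\section{Lower bounds for learning $\ch_{n,k}$}

\begin{theorem}\label{thm:lower}
Assume Conjecture \ref{conj}. Let $k\ge3$, $1\le\alpha<k/2$ and $0<\beta<\beta_k(\alpha)$. No algorithm learns $\ch_{n,k}$ to accuracy $2^{-k-2}$ from $O(n^\alpha)$ examples in time $2^{O(n^\beta)}$.
\end{theorem}

\begin{proof}
Suppose that one does. Choose $\alpha'>\alpha$ with $\beta<\beta_k(\alpha')$. A formula with $\lceil n^{\alpha'}\rceil$ constraints defines a distribution $\cd$: pick a constraint $(I,b)$, let $x$ have random signs on $I$ and zeros elsewhere, and let $y=b\prod_{i\in I}x_i$. Run the learner on $\cd$ and compute the error of its hypothesis. Answer ``exceptional'' if the error is at most $\frac12-2^{-k-2}$.

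Suppose that $\psi$ satisfies at least $3/4$ of the constraints. The halfspace $\sign(\inner{\psi,x}-k+1)$ has error $\frac12-2^{-k}$ on a satisfied constraint and $\frac12+2^{-k}$ on a violated one. Its total error is at most $\frac12-2^{-k-1}$, so we answer ``exceptional'' with probability at least $9/10$.

Suppose that the formula is random. The learner sees an $o(1)$ fraction of the constraints, and the signs $b$ of the others are independent of its hypothesis. By Hoeffding's inequality, the error is $\frac12-o(1)$ with probability $1-o(1)$.
\end{proof}

\section{Upper bounds for learning $\ch_{n,k}$}

\begin{theorem}[main]\label{thm:upper}
Let $k\ge4$ be even, $1\le\alpha\le k/2$, $\beta>\beta_k(\alpha)$ and $\epsilon>0$. There is an algorithm that learns $\ch_{n,k}$ to accuracy $\epsilon$ from $O(n^\alpha)$ examples in time $2^{O(n^\beta)}$. Its hypothesis can be evaluated in polynomial time.
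\end{theorem}

{\em Proof idea:} We partition the sample into pieces and fit each piece almost as well as the best halfspace does. A piece has many more examples than vertices, so the resulting hypothesis has a short description and generalizes.

{\bf Parameters.} Exhaustive search covers $\alpha=1$, so let $\alpha>1$. Fix $\beta_0$ with $\beta_k(\alpha)<\beta_0<\min(\beta,1)$, and a small $\delta>0$. Let $\ell$ and $s$ be powers of two with $\ell=\Theta(n^{\beta_0})$ and $n^\delta\le s/\ell\le2n^\delta$. For some constant $c>0$, the sample size $m=\lceil n^\alpha\rceil$ satisfies
\[
m\ge n^c\,\ell\,(n/\ell)^{k/2}.
\]
A running time or a list size is \emph{affordable} if it is at most $2^{\ell n^{O(\delta)}}$, with an absolute constant in the $O(\delta)$. For small $\delta$ this is $2^{O(n^\beta)}$. All other asymptotic statements are for large $n$ with the constants above fixed, and are uniform in the input. Set
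\[
\Lambda=3\log n,\qquad \lambda=e^{-\log^{1/7}n},\qquad R=\lceil e^{\log^{2/3}n}\rceil,\qquad \eta=e^{-\log^{3/4}n}.
\]
Each of $\Lambda,\ 1/\lambda,\ R,\ 1/\eta,\ n$ exceeds every fixed power of its predecessor.

{\bf Frames.} Write each instance, in a fixed way, as a $k$-tuple of signed basis vectors and zeros that sum to it. The first $k/2$ positions are the \emph{left side} and the rest are the \emph{right side}. A \emph{frame} partitions each side into \emph{parts}, and gives each part $i$ a set $V_i$ of tuples on its positions, called \emph{vertices}. An example whose projections $e_i$ all lie in the sets $V_i$ is an \emph{edge} $e$ of the frame. Edges are counted with multiplicity.

Let $n_i=|V_i|$. A part and its vertices are \emph{large} if $n_i>s$, and \emph{small} otherwise. A set $Z$ of large vertices has \emph{measure} $\pi(Z)=\sum_i|Z\cap V_i|/n_i$. The \emph{cost} of a side is $\ell\prod_i\max(1,n_i/\ell)$, the product being over its parts. The cost of the frame is the larger of the two. It is at least every $n_i$.

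A \emph{halfspace on the frame} is a function $\sign(z_e)$, where $z_e=\sum_iw(e_i)$ for some weights $w$ on the vertices. Every $h\in\ch_{n,k}$ has this form, with integer weights of $\poly(n)$ bits and all $z_e\ne0$. A \emph{gate} is a function $\prod_ix_i(e_i)$ with $x_i:V_i\to[-1,1]$.

Let $E$ be a set of edges and $d_i=|E|/n_i$. For $y:E\to[-1,1]$, a \emph{gradient of $y$ at part $i$} is a function on $V_i$ of the form
\[
\nabla(u)=\frac1{d_i}\sum_{e\in E:\,e_i=u}y(e)\prod_{i'\ne i}x_{i'}(e_{i'}),
\]
where the $x_{i'}$ are complex functions bounded by $1$. Norms and inner products on $V_i$ are averages. Thus $\E_e\,y(e)\prod_ix_i(e_i)=\inner{x_i,\nabla}$ for real $x$.

We call $E$ a \emph{piece} if the following hold.
\begin{itemize}
\item[(P1)] $|E|$ is at least $n^{c/2}$ times the cost of the frame.
\item[(P2)] Let $B$ be a nonempty set of large parts on one side. For uniform $e\in E$, the density $W_B$ of $(e_i)_{i\in B}$ with respect to the uniform distribution is at most $\Lambda\ell^{|B|-1}$. In particular, degrees in a large part $i$ are at most $\Lambda d_i$.
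\item[(P3)] If $\pi(Z)\le R^{-2}$, then at most $\lambda\pi(Z)|E|$ edges meet $Z$ on both sides.
\item[(P4)] Given $y$ and $i$, one can list in affordable time a set of functions (a \emph{net}) such that every gradient of $y$ at $i$ is within $O(\eta)$ of one of them in $L^1$.
\end{itemize}

The next two propositions are proved in Appendices \ref{app:pieces} and \ref{app:list}.

\begin{proposition}\label{prop:pieces}
Given between $\epsilon m/4$ and $m$ examples, one can find a frame and a piece among them, deterministically and in affordable time. The piece consists of the given examples whose instances pass a polynomial time test. The test is described by $\tilde O(\mathrm{cost})$ bits.
\end{proposition}

\begin{proposition}\label{prop:list}
Given a piece, a randomized algorithm lists halfspaces on its frame in affordable time, with the following guarantee. For each $h\in\ch_{n,k}$, with probability $1-2^{-\Omega(n)}$, there are listed halfspaces $h_j$, gates $G_j$ and reals $c_j$ such that
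\[
\E_{e\in E}\Big|h(e)-\sum_jc_jG_j(e)h_j(e)\Big|=o(1),\qquad\sum_j|c_j|\le R^{O(1)}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $h\in\ch_{n,k}$ be optimal for $\cd$. Remove pieces from the sample until fewer than $\epsilon m/4$ examples remain. With probability $1-o(1)$, Proposition \ref{prop:list} succeeds for $h$ on all of them. Fix a piece $E$.

{\em Weak learning.} Let $y':E\to[-1,1]$ satisfy $\E\,y'h\ge\epsilon/4$. Then some listed halfspace $h'$ and some gate $G$ have $\E\,y'h'G\ge R^{-O(1)}$. Replace the factors of $G$ one at a time, each by the sign of the real part of a net element close to the current gradient of $y'h'$. Each replacement loses $O(\eta)$. By trying all $h'$ and all tuples of net elements, we therefore find a $\pm1$ valued function $g=Gh'$ with $\E\,y'g\ge\sqrt\eta$.

{\em Boosting.} Let $y$ be the labels. Let $\phi(t)=1-t$ for $t\le0$ and $\phi(t)=e^{-t}$ for $t>0$. Start from $f=0$, and put $y'=-y\,\phi'(yf)$. The weight $|y'|$ is at most $1$, and equals $1$ wherever $\sign f$ errs. Hence
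\[
\E\,y'(h-\sign f)\ge2\big(\Err_E(\sign f)-\Err_E(h)\big).
\]
If the difference of errors exceeds $\epsilon/4$, then either the weak learner or the choice $g=-\sign f$ gives $\E\,y'g\ge\sqrt\eta$. As long as such a $g$ is found, add $\sqrt\eta\,g$ to $f$. Since $\phi'$ is $1$-Lipschitz, each step lowers $\E\,\phi(yf)$ by at least $\eta/2$. So we stop within $2/\eta$ steps, with $\Err_E(\sign f)\le\Err_E(h)+\epsilon/4$.

{\em Generalization.} The final hypothesis finds the first piece whose test the instance passes and applies its $\sign f$. If there is none, it outputs $1$. Its sample error exceeds that of $h$ by at most $\epsilon/2$.

By Sauer's lemma, a frame carries $n^{O(\sum n_i)}$ halfspaces. So the test and the classifier of a piece are described by $n^{o(1)}\cdot\mathrm{cost}$ bits, which is $o(|E|)$ by (P1). The whole hypothesis is described by $o(m)$ bits. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the sample errors of $h$ and of all such hypotheses are within $o(1)$ of their true errors.
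\end{proof}

\section{Discussion}

For even $k$, and under Conjecture \ref{conj}, learning $\ch_{n,k}$ has the same time exponent as refuting random $k$XOR formulas, at every sample size. Worst case distributions, adversarial labels and unbounded weights add nothing to that exponent.

{\bf Open questions.} The main one is whether $\beta_k$ is also the answer for odd $k$. The usual remedy for odd arity is to pair examples that share a vertex. However, a piece of the paired hypergraph need not come from a piece of the original one. It would also be interesting to allow polynomially small $\epsilon$.

\appendix

\section{Proof of Proposition \ref{prop:pieces}}\label{app:pieces}

A \emph{kernel} on a finite space with measure $\pi$ is a symmetric function $M\ge0$ whose rows have integral at most $1$. It acts as a contraction on $L^1$ and on $L^2$. Write $\delta_\omega=1_{\{\omega\}}/\pi(\omega)$. Unmarked norms are $L^2$ norms.

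\begin{lemma}\label{lem:walk}
Suppose that every point has measure at least $1/N$. Let $K\ge1$ and $\rho=N^{-1/T}$. If $\|M^T\delta_\omega\|^2>K$ for some $\omega$, then one can find in polynomial time a nonempty set $Z$ with
\[
\pi(Z)\le\frac{32}{\rho K},\qquad\inner{1_Z,M1_Z}\ge\frac{\rho^2}{32}\,\pi(Z).
\]
\end{lemma}

\begin{proof}
Let $g_t=M^t\delta_\omega$. The numbers $\|g_t\|^2$, $0\le t\le T$, are nonincreasing and lie in $[K,N]$. So $\|g_{t+1}\|^2\ge\rho\|g_t\|^2$ for some $t$. The function $g=g_t+g_{t+1}$ has $\|g\|_1\le2$, $\|g\|^2\ge K$, and $\inner{g,Mg}\ge2\|g_{t+1}\|^2\ge\rho\|g\|^2/2$.

Let $a=\rho\|g\|^2/16$ and $f=\max(g-a,0)$. The support of $f$ has measure at most $2/a$, and $\inner{f,Mf}\ge\inner{g,Mg}-4a\ge\rho\|g\|^2/4\ge\rho\|f\|^2/4$. For $Z_\tau=\{f^2>\tau\}$, Cauchy--Schwarz gives
\[
\int_0^\infty\inner{1_{Z_\tau},M1_{Z_\tau}}d\tau=\iint M(u,v)\min(f(u),f(v))^2\ge\frac{\inner{f,Mf}^2}{2\|f\|^2}\ge\frac{\rho^2}{32}\int_0^\infty\pi(Z_\tau)d\tau.
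\]
So one of the sets $Z_\tau$ works.
\end{proof}

The \emph{volume} of a frame is $\prod_in_i$. The heart of the proof is the following dichotomy, proved in Section \ref{sec:dich}.

\begin{lemma}\label{lem:dich}
Let $E$ satisfy (P2). In affordable time one can either verify (P4), or shrink the sets $V_i$ so that the volume drops by a factor of at least $n^{\delta/2}$, while the ratio of the number of edges to the cost drops by a factor of at most $n^{o(1)}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:pieces}]
Start from the frame with $k$ singleton parts, each with all $2n+1$ vertices. Let $E_0$ always denote all the given examples that are edges of the current frame. Call $|E_0|/\mathrm{cost}$ the \emph{surplus}. Initially it is $\Omega(n^c)$. Perform the steps below. Whenever the frame changes, undo all deletions and return to Step 1.

{\em Step 1.} For $B$ as in (P2), call a tuple in $\prod_{i\in B}V_i$ \emph{heavy} if its density under $E_0$ exceeds $\ell^{|B|-1}\log n$. There are at most $\ell\prod_{i\in B}(n_i/\ell)/\log n$ heavy tuples.

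Suppose that for some $B$ they cover at least $2^{-k-1}|E_0|$ edges. Then merge the parts of $B$ into one part, whose vertices are the heavy tuples. The cost does not grow. So the surplus drops by at most a constant factor, while the volume drops by a factor of at least $\log n$. If there is no such $B$, delete all edges that contain a heavy tuple. At least half of the edges remain.

{\em Step 2.} Treat in turn each pair $i,i'$ of large parts on opposite sides. Define a bipartite kernel on $V_i\cup V_{i'}$ by letting $M(u,v)$ be the number of remaining edges through $u$ and $v$, times $n_in_{i'}/(|E_0|\log n)$. Take $T=\lceil\sqrt{\log n}\rceil$ and $K=R$, so that $\rho=e^{-O(\sqrt{\log n})}$.

As long as Lemma \ref{lem:walk} applies, take its set, discard the isolated vertices, and delete all edges that meet it. The sets so obtained are disjoint, and each has measure at most $R^{-1/2}$. If their union $Z$ reaches measure $R^{-1/2}$, replace $V_i$ and $V_{i'}$ by their intersections with $Z$. This multiplies the volume and the costs of both sides by at most $\pi(Z)\le2R^{-1/2}$; for the costs we use $\pi(Z)\ge\ell/s$. It keeps at least $\rho^2\pi(Z)|E_0|/64$ edges. So the surplus drops by a factor of $e^{O(\sqrt{\log n})}$ at most.

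Otherwise we have deleted $o(|E_0|)$ edges, and $\|M^T\delta_\omega\|^2\le R$ for all $\omega$. Then every set $Z$ has $\|M^T1_Z\|\le\sqrt R\,\pi(Z)$. By the spectral theorem and Jensen's inequality,
\[
\frac{\inner{1_Z,M1_Z}}{\pi(Z)}\le\Big(\frac{\|M^T1_Z\|}{\|1_Z\|}\Big)^{1/T}\le(R\,\pi(Z))^{1/(2T)}.
\]
For $\pi(Z)\le R^{-2}$ this is $e^{-\Omega(\log^{1/6}n)}$. Later deletions preserve the bound.

{\em Step 3.} The set $E$ of remaining edges has $|E|\ge|E_0|/3$, so it satisfies (P2) and (P3). Apply Lemma \ref{lem:dich}. Stop if (P4) is verified, and otherwise pass to the smaller frame.

The initial volume is $n^{O(1)}$. Hence the three steps change the frame $O(\log n/\log\log n)$, $O(\log^{1/3}n)$ and $O(1)$ times, respectively. The surplus drops by $n^{o(1)}$ in total, which gives (P1). The test lists the vertices of the final frame, its heavy tuples, and the vertices removed in the last run of Step 2.
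\end{proof}

\subsection{Proof of Lemma \ref{lem:dich}}\label{sec:dich}

Let $\mu$ be uniform on $E$. Let $\sigma=\log^{-1/8}n$, so that $\eta=n^{-\sigma^2}$.

The \emph{left array} of a sequence $\vec e$ of $t$ edges has one row for each large left part, listing the $t$ vertices in that part. To \emph{shuffle} an array is to permute each row independently and uniformly. Consider the shuffled left array of $t$ independent edges from $\mu$. Let $p$ be its density with respect to the uniform distribution on arrays, and write $p(\vec e)$ for the value at the array of $\vec e$. If $F\ge0$ is a function of the array that is invariant under shuffling, then
\begin{equation}\label{eq:change}
\E_{\mu^t}[F/p]\le\E_{\rm unif}F.
\end{equation}
Define $p'$ in the same way for the right side. An array with no rows has density $1$.

\begin{lemma}\label{lem:moment}
If $\ell\le b\le s$ and $t\le b$, then $\E_{\mu^t}\,p(\vec e)^\sigma\le n^{O(\sigma^2b)}$.
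\end{lemma}

\begin{proof}
Let the array have $r$ rows, and let $\Gamma=n^{c_0\sigma}$ for a large constant $c_0=c_0(k)$. We scan the edges and accept or reject each one. For a set $B$ of rows, let $N_B$ be the sum of $W_B$ over all ways of choosing one accepted position in each row of $B$. Put $W_\emptyset=N_\emptyset=1$. Accept an edge if doing so increases every $N_B$ by at most $\Gamma^{2|B|}b^{|B|-1}$. Then $N_B\le\Gamma^{2|B|}b^{|B|}$ throughout.

For $\emptyset\ne B'\subseteq B$ and a tuple $u$ on $B\setminus B'$, (P2) gives
\[
\E_{e\sim\mu}W_B(e_{B'},u)\le\Lambda\ell^{|B'|-1}W_{B\setminus B'}(u).
\]
So the next edge increases $N_B$ by at most $2^k\Lambda\Gamma^{2|B|-2}b^{|B|-1}$ in expectation. By Markov's inequality it is rejected with conditional probability at most $1/\Gamma$. The number $D$ of rejected edges thus satisfies $\E\,\Gamma^D\le2^t$.

Now $t!^{\,r}p(\vec e)$ is a sum, over all orderings of the $r$ rows, of the product of the densities of the $t$ columns. At most $rD$ columns use a rejected position. All possible columns together have total density $n^{O(1)}$, and those using only accepted positions have total density at most $\Gamma^{2r}b^r$. Since $b^t/t!\le e^b$,
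\[
p(\vec e)\le t!^{-r}\,2^t(\Gamma^{2r}b^r)^t\,n^{c_0D}\le\Gamma^{O(b)}n^{c_0D}.
\]
Raise this to the power $\sigma$ and take expectations.
\end{proof}

A power of two $b$ is \emph{admissible} if $\ell n^{\delta/2}\le b\le s$. It splits $[s]$ into consecutive \emph{blocks} $Q$ of length $b$. Call $\vec e\in E^s$ \emph{regular} if the following hold for every admissible $b$.
\begin{itemize}
\item[(R1)] For every $J\subseteq[s]$ we have $\prod_Qp(\vec e_{J\cap Q})\le n^{C\sigma s}$, and likewise for $p'$.
\item[(R2)] For every large part $i$ and all sets $Z_Q\subseteq V_i$ of size at most $\ell$, at most $\sigma s$ positions have their $i$th vertex in the set $Z_Q$ of their block.
\end{itemize}
For a large constant $C$, a sequence from $\mu^s$ is irregular with probability at most $\eta^s/2$. For (R1) this follows from Lemma \ref{lem:moment}, Markov's inequality and a union bound. Condition (R2) fails for given $b$ and $i$ with probability at most $n^{O(\ell s/b)}2^s(\Lambda n^{-\delta})^{\sigma s}\le n^{-\delta\sigma s/2}$.

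Let $\Omega$ be the set of left arrays of length $s$ up to shuffling, with the probability measure induced by uniform arrays. Let $\Omega'$ be the same for the right side. Define a bipartite kernel on $\Omega\cup\Omega'$ by
\[
\inner{F,MF'}=n^{-C\sigma s}\,\E_{\mu^s}\big[1_{\rm regular}\,F(\vec e)F'(\vec e)\big]
\]
for $F$ on $\Omega$ and $F'$ on $\Omega'$. Its rows have integral at most $1$ by (R1), and it can be computed in time $n^{O(s)}$. Let $T=\lceil\sigma^{-1/2}\rceil$. The next two lemmas together prove Lemma \ref{lem:dich}.

\begin{lemma}\label{lem:box}
If $\|M^T\delta_\omega\|^2>n^{\delta s}$ for some $\omega$, then a smaller frame as in Lemma \ref{lem:dich} can be found in time $n^{O(s)}$.
\end{lemma}

\begin{proof}
Take $Z$ from Lemma \ref{lem:walk}, where now $\rho=n^{-O(\sqrt\sigma s)}$. Draw $\vec e$ from $\mu^s$, conditioned on being regular and on having both arrays in $Z$. The condition has probability at least $\rho^2\pi(Z)/64$. So the divergence $D$ of $\vec e$ from $\mu^s$ is at most $\log\frac1{\pi(Z)}+O(\sqrt\sigma s\log n)$.

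{\em (a) Choosing a block length.} Let $Y_b$ be the left array of $\vec e$, shuffled within each block of length $b$. Let $D_b$ be its divergence from the uniform distribution. It is nonincreasing in $b$, and
\[
\log\tfrac1{\pi(Z)}\le D_b\le D+C\sigma s\log n.
\]
The first inequality holds because $Y_b$ lies in $Z$. For the second, $Y_b$ has divergence at most $D$ from the density $\prod_Qp$, which (R1) bounds. Hence
\[
D_b=D\pm O(\sqrt\sigma s\log n),\qquad D\ge(\delta-o(1))\,s\log n.
\]
The same holds on the right.

Let $\kappa=\Theta(1/\sigma)$ be a power of two. The admissible range contains $\Omega(\log n/\log\kappa)$ disjoint intervals $[b,\kappa b]$. So for some $b$ we have $D_b-D_{\kappa b}=O(\sqrt\sigma s\log\kappa)=o(s)$ on both sides. Fix this $b$.

The law of $Y_{\kappa b}$ is the average of the law of $Y_b$ over a product of symmetric groups. Therefore $D_b-D_{\kappa b}$ is the expected divergence of $Y_b$, given its orbit, from the uniform distribution on that orbit. Lift this conditional law to the group, uniformly on cosets of the stabilizer, and apply Lemma \ref{lem:transport}. We obtain an array $\tilde Y$ with the law of $Y_{\kappa b}$ that differs from $Y_b$ in $o(s)$ entries in expectation. Obtain $\tilde Y'$ on the right in the same way.

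{\em (b) Candidate frames.} Let $Q$ be a block of length $b$ and $i$ a large left part. Let $f_{Q,i}$ be the density on $V_i$ of an entry of $\tilde Y$ in row $i$ and block $Q$, given the earlier blocks of $\tilde Y$. By symmetry it depends only on the multisets that form the rows of those blocks. We claim that
\begin{equation}\label{eq:chain}
\E\sum_{Q,i}\sum_{j\in Q}\log f_{Q,i}(\tilde Y_{ij})\ge D_{\kappa b}-O(s\log n/\kappa).
\end{equation}
Expand $D_{\kappa b}$ by the chain rule, entry by entry, in the order of the blocks. Suppose that $Q$ and the next block $Q^+$ lie in the same block of length $\kappa b$. An entry of $Q$ can then be exchanged with an entry of $Q^+$ in the same row without changing the law. More conditioning only increases the expected divergence. So the term of this entry is at most $\E\log f_{Q^+,i}(\tilde Y_{ij})$ for $j\in Q^+$. The other blocks contribute $O(s\log n/\kappa)$, and every summand in \eqref{eq:chain} has nonnegative expectation. This proves the claim.

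Define $f_{Q,i}$ for right parts using $\tilde Y'$. Give $u\in V_i$ the \emph{level} $\lfloor\log\max(1,f_{Q,i}(u))\rfloor$. There are $O(\log n)$ levels, and level $r$ contains at most $e^{-r}n_i$ vertices. A \emph{box} is a choice of one level set in each large part.

For $j\in Q$, let $\xi_j$ be the sum of the levels of the large left vertices of the $j$th edge, and $\xi_j'$ the same sum on the right. Let $\xi''_j=-\log\mu(\text{the box of that edge})$. By \eqref{eq:chain} and the coupling,
\begin{equation}\label{eq:low}
\E\sum_j\xi_j\ge D-o(s\log n),\qquad\E\sum_j\xi'_j\ge D-o(s\log n).
\end{equation}

{\em (c) A matching upper bound.} We show that
\begin{equation}\label{eq:up}
\E\sum_j\max(\xi_j,\xi'_j,\xi''_j)\le D+o(s\log n).
\end{equation}
Partition $[s]$ into $J,J',J''$ according to which term attains the maximum. Let the \emph{advice} $a$ consist of this partition and of the substitutions that turn the row multisets of each block of $\vec e$ into those of $\tilde Y$ and $\tilde Y'$. Its entropy is $o(s\log n)$.

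Once $a$ is fixed, the levels in a block are determined by the edges in the earlier blocks. If $a$ is inconsistent with those edges, set all levels to zero. Define
\[
\Phi_a(\vec e)=\prod_Q\ \frac{\exp\sum_{j\in J\cap Q}\xi_j}{p(\vec e_{J\cap Q})}\cdot\frac{\exp\sum_{j\in J'\cap Q}\xi'_j}{p'(\vec e_{J'\cap Q})}\cdot\exp\sum_{j\in J''\cap Q}\xi''_j.
\]
Under $\mu^s$, and given the earlier blocks, the three factors of $Q$ are independent. The first two have expectation at most $2^{kb}$, by \eqref{eq:change} and because $\max(1,f_{Q,i})$ has mean at most $2$. The third has expectation at most $(\log n)^{O(b)}$, because $\E e^{\xi''_j}$ is at most the number of boxes. So $\E_{\mu^s}\Phi_a\le n^{o(s)}$.

Conditioning on $a$ raises the expected divergence of $\vec e$ by at most the entropy of $a$. Hence \eqref{eq:dv} gives $\E\log\Phi_a(\vec e)\le D+o(s\log n)$. By (R1) the denominators contribute at most $2C\sigma s\log n$, and \eqref{eq:up} follows.

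{\em (d) A good box.} Choose $j\in[s]$ uniformly. By \eqref{eq:low} and \eqref{eq:up}, with probability $1-o(1)$,
\[
\xi''_j\le\min(\xi_j,\xi'_j)+o(\log n).
\]
By \eqref{eq:low} and $\xi_j=O(\log n)$, we have $\xi_j\ge\frac\delta2\log n$ with probability $\Omega(1)$. For each $Q$ and $i$, the level sets with fewer than $\ell/\log^2n$ vertices have at most $\ell$ vertices in total. So by (R2), with probability $1-o(1)$ the box of $j$ uses none of them.

Some box therefore has all three properties. Restricting the frame to it multiplies the volume by at most $n^{-\delta/2}$. It multiplies the costs of the two sides by $\tilde O(e^{-\xi_j})$ and $\tilde O(e^{-\xi'_j})$, and the number of edges by $e^{-\xi''_j}$. This is what we need.

Finally, a box is determined by $b$, $Q$, the earlier blocks of $\tilde Y$ and $\tilde Y'$, and its levels. We list these $n^{O(s)}$ boxes. Among those of small enough volume, we take the one with the largest ratio of edges to cost.
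\end{proof}

\begin{lemma}\label{lem:net}
If $\|M^T\delta_\omega\|^2\le n^{\delta s}$ for all $\omega$, then (P4) holds.
\end{lemma}

\begin{proof}
At a small part, a grid is an affordable net, so let $i$ be large, say on the left. By expanding into real and imaginary parts, it suffices to treat real functions $x_{i'}$. Round those on the small parts to multiples of $\eta$, enumerate them, and absorb them into $y$.

Let $q=\lceil n^{5\delta}\rceil$. We construct a set $\mathcal B$ of $n^{O(qs)}$ unit vectors in $L^2(V_i)$, closed under negation, such that for every gradient $\nabla$ and every $x:V_i\to[-1,1]$,
\begin{equation}\label{eq:dict}
\inner{x,\nabla}\ge\eta\quad\Longrightarrow\quad\max_{g\in\mathcal B}\inner{x,g}\ge\frac1{2\sqrt q}.
\end{equation}
This suffices. Since $\|\nabla\|_1\le1$, it gives $\inner{x,\nabla}\le\eta+2\sqrt q\max_{g\in\mathcal B}\inner{x,g}$ for all such $x$. By the minimax theorem, $\nabla$ is within $\eta$ in $L^1$ of $2\sqrt q$ times a convex combination of $\mathcal B$. By sampling, the combination can be replaced by an average of $\lceil4q/\eta^2\rceil$ members, at a further loss of $\eta$. These averages are affordably many.

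{\em Finding a correlated tensor.} Define $M_y$ like $M$, with the product of the values of $y$ on $\vec e$ inserted in the expectation. Then $|M_y|\le M$ pointwise. Suppose that $\inner{x,\nabla}\ge\eta$, and put $x_i=x$. Let $X$ on $\Omega$ and $X'$ on $\Omega'$ be the products of the functions $x_{i'}$ over all entries of the array. Then
\[
\inner{X,M_yX'}\ge n^{-C\sigma s}(\eta^s-\eta^s/2)=n^{-O(\sigma s)}.
\]
As $\|X\|,\|X'\|\le1$, we get $\|M_y^TX\|\ge\|M_yX\|^T\ge n^{-o(s)}$. So some $F=M_y^T\delta_\omega$ has $|\inner{F,X}|\ge n^{-o(s)}$, while $\|F\|^2\le n^{\delta s}$. By averaging, some fixing of all rows other than $i$ turns $F$ into a nonzero function on $V_i^s$ whose normalization $G$ satisfies
\[
\|G\|=1,\qquad\inner{G,x^{\otimes s}}^2\ge n^{-2\delta s}.
\]
There are $n^{O(s)}$ possibilities for $G$.

{\em Decoding it.} For each $j\in[s]$, let $\hat x_j$ be the average of $q$ independent terms $\zeta\delta_u$. Here $u\in V_i$ is uniform, and $\zeta=\pm1$ has conditional mean $x(u)$. Let $g_j\in L^2(V_i)$ be the contraction of $G$ with $\hat x_{j'}$ in every coordinate $j'\ne j$.

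For $J\subseteq[s]$, let $r(J)$ be the squared norm of the contraction of $G$ with $x$ in all coordinates outside $J$. Then $n^{-2\delta s}\le r(J)\le1$. Let $J$ contain each coordinate independently with probability $1/q$. Since $\E\,\hat x_j\otimes\hat x_j=\frac1q\mathrm{Id}+(1-\frac1q)\,x\otimes x$,
\[
\E\|g_j\|^2=\E[r(J)\mid j\in J],\qquad\E\inner{g_j,x}^2=\E[r(J)\mid j\notin J].
\]
Summed over $j$, the first quantity is at most $qs\,\E r(J)$. The second sums to at least $\E[(s-|J|)r(J)]$. This is at least $\frac s4\E r(J)$, because $\Pr(|J|>s/2)\le2^sq^{-s/2}\le\frac12n^{-2\delta s}$. Hence some outcome $g_j\ne0$ has $\inner{g_j,x}^2\ge\|g_j\|^2/(4q)$.

Let $\mathcal B$ consist of the constants $\pm1$ and the vectors $\pm g_j/\|g_j\|$, over all $G$, $j$ and all choices of the vertices $u$ and the signs $\zeta$. It satisfies \eqref{eq:dict}.
\end{proof}

\section{Proof of Proposition \ref{prop:list}}\label{app:list}

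Fix a piece $E$, and write $h(e)=\sign(z_e)$ with integer weights $w$ of $\poly(n)$ bits and all $z_e\neq0$.

A \emph{scheme} gives each vertex a nonempty list of at most $R^{O(1)}$ linear forms in $\ell n^{O(\delta)}$ real parameters. The coefficients are rational, with $\poly(n)$ bits. The scheme \emph{represents} weights $\hat w$ if, for some values of the parameters, each $\hat w(u)$ is the value of a form in the list of $u$.

A scheme yields a list of halfspaces as follows. Choosing one list position for each part gives a form for every vertex (zero if its list is too short), and hence a form for every edge. By linear programming we enumerate the sign patterns of these $|E|$ forms, together with parameters that realize them. This takes affordable time. If the scheme represents $\hat w$, then on $E$ the halfspace of $\hat w$ is a sum of $R^{O(1)}$ products of a listed halfspace and a gate. The gate indicates that every vertex uses the chosen list position.

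Let $\gamma=1/\log n$. For $t>0$, start from the edges with $|z_e|\le t$. Repeatedly remove a vertex of a large part $i$ whose degree is below $\gamma d_i$, together with its edges. What remains is the \emph{$t$-core}. Let $K_t$ be its set of large vertices. The next two lemmas are proved in Section \ref{sec:schemes}.

\begin{lemma}\label{lem:core}
A randomized algorithm lists schemes in affordable time, with the following guarantee. For every $w$ as above and every $t\ge1$, with probability at least $1/2$ one of the schemes represents weights $\hat w$ with $|\hat w(u)-w(u)|\le tn^{k-1}$. This bound holds for all small $u$, and for all $u\in K_t$ outside a set of measure $\tilde O(R^{-8})$.
\end{lemma}

\begin{lemma}\label{lem:complete}
A randomized polynomial time algorithm transforms schemes as follows. Suppose that the input represents the right side of some weights $\hat w$. Then, with probability at least $1/2$, the output represents weights whose halfspace agrees with that of $\hat w$ on all but $\tilde O(R^{-4})|E|$ edges. The same holds with the sides exchanged.
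\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:list}]
Apply Lemma \ref{lem:complete}, for both sides, to every scheme from Lemma \ref{lem:core}. Repeat all this $n$ times. Output the halfspaces of the resulting schemes, and the constant $1$.

Let $J=R^3$. Among the values $|z_e|$, choose $t_0\le\dots\le t_J$, running from the smallest to the largest, so that each open interval $(t_j,t_{j+1})$ contains at most $|E|/J$ of them. Call $(n^kt_j,t_{j+1})$ \emph{window $j$}. An edge is in the window if $|z_e|$ is. Let $G_j$ be the gate indicating that all large right vertices of an edge are in $K_{t_j}$. Let $G'_j$ be the same gate for the left side.

{\em Edges with one side in the core.} Replace the right weights by those that Lemma \ref{lem:core} gives for $t_j$. Among the edges of window $j$ with $G_j=1$, this changes the sign of at most $\tilde O(R^{-8})|E|$. By Lemma \ref{lem:complete}, some represented halfspace $h_j$ equals $h$ on all but $\tilde O(R^{-4})|E|$ of these edges. Likewise we get $h'_j$ for the edges with $G'_j=1$. With probability $1-2^{-\Omega(n)}$, this holds for all $j$. The exceptions number $o(|E|)$ in total.

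{\em Edges with neither side in the core.} We claim that only $o(|E|)$ edges lie in some window $j$ and have $G_j=G'_j=0$. The cores can be computed in a single pass from $t_J$ down to $t_0$, in which each vertex is removed at most once. An edge of window $j$ that is not in the $t_{j+1}$-core is removed together with a vertex. So there are at most $k\gamma|E|$ such edges in total.

Each remaining edge in question meets $Z_j=K_{t_{j+1}}\setminus K_{t_j}$ on both sides. The sets $Z_j$ are disjoint, so their total measure is at most $k$. By (P3), the indices with $\pi(Z_j)\le R^{-2}$ contribute at most $k\lambda|E|$ edges. There are at most $kR^2$ other indices, and each contributes at most $|E|/J$ edges. This proves the claim.

{\em Selecting a window by gates.} Let $V$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. For $r\in\mathbb Z$ let $H_r(z)=V(z/2^r)-V(z/2^{r-1})$. These functions are nonnegative and sum to $1$ for $z\ne0$. Each is supported on $2^{r-1}\le|z|\le2^{r+1}$.

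Let $\phi_j$ be the sum of the $H_r$ supported in window $j$. It telescopes to a difference of two dilates of $V$. Any other $H_r$ that is nonzero at some $z_e$ has support meeting an interval $[t_j,n^kt_j]$, so there are $O(J\log n)$ of them. Let $\psi(z)$ be their sum times $\sign(z)$. Then $h(e)=\psi(z_e)+\sum_j\phi_j(z_e)h(e)$. By the two preceding paragraphs, $h$ is within $o(1)$ in $L^1(E)$ of
\[
\psi(z_e)+\sum_j\phi_j(z_e)\big(G_jh_j+G_j'(1-G_j)h'_j\big)(e).
\]

It remains to expand $\psi$ and $\phi_j$ in gates. The functions $V$ and $H_0\cdot\sign$ are continuous, piecewise linear and compactly supported, so their Fourier transforms are integrable. Any dilate of either is therefore a combination of characters $e^{\mathrm i\theta z}$ with total coefficient $O(1)$. Finally, $e^{\mathrm i\theta z_e}=\prod_ie^{\mathrm i\theta w(e_i)}$ expands into at most $2^k$ gates. Taking real parts gives the required combination, with total coefficient $R^{O(1)}$.
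\end{proof}

\subsection{Proofs of Lemma \ref{lem:core} and Lemma \ref{lem:complete}}\label{sec:schemes}

Both proofs use the following \emph{sampling step}. Form a set $U$ that contains all small vertices, and each vertex of a large part $i$ independently with probability $s/n_i$. With overwhelming probability $|U|=O(s)$, and we abort otherwise.

For a large part $i$, call an edge \emph{$i$-sampled} if its other vertices on the side of $i$ lie in $U$ and an independent coin succeeds. Choose the coin so that each edge is $i$-sampled with probability $R^8/d_i$. This is possible by (P1).

\begin{lemma}\label{lem:sample}
Let $F$ be a set of edges through $u\in V_i$, and let $X$ count its $i$-sampled members. Then $\E X=R^8|F|/d_i$ and $\mathrm{Var}X\le2\,\E X$.
\end{lemma}

\begin{proof}
For two edges of $F$, let $B\ni i$ be the set of large parts on this side on which they agree. They are both sampled with probability $(R^8/d_i)^2\prod_{i'\in B\setminus\{i\}}(n_{i'}/s)$. In particular, they are independent if $B=\{i\}$. By (P2), an edge agrees on $B$ with at most $\Lambda d_i\prod_{i'\in B\setminus\{i\}}(\ell/n_{i'})$ others. So the covariances sum to at most $2^kR^8\Lambda(\ell/s)\,\E X\le\E X$.
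\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
Keep the lists on the right, and give each small left vertex its own parameter. Treat the large left parts $i$ in turn, modifying $\hat w$ as we go. Write $\hat z_e$ for the current edge sums.

Perform a fresh sampling step. Introduce parameters for the current weights of the left vertices of $U$, and one more for a very negative number. The list of $u\in V_i$ contains this last parameter. Also, for each $i$-sampled edge through $u$ and each choice of forms for its right vertices, it contains minus the sum of the forms of the other vertices of the edge. Here the left vertices use their new parameters. Use at most $R^{16}$ sampled edges for each $u$.

Order the edges through $u$ with $\hat z_e\ge0$ by increasing $\hat z_e$. If there are fewer than $d_i/R^4$ of them, give $u$ the very negative weight. Otherwise, by Lemma \ref{lem:sample}, with probability $1-O(R^{-4})$ one of the first $\lceil d_i/R^4\rceil$ is sampled and used. Call it $e^*$, and lower $\hat w(u)$ by $\hat z_{e^*}$. The new weight is represented, and only edges before $e^*$ change sign. If there is no $e^*$, give $u$ the very negative weight, which affects at most $\Lambda d_i$ edges.

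The expected number of sign changes is $O(\Lambda R^{-4})|E|$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:core}]
The algorithm enumerates everything that we say is \emph{guessed}. The guesses take $\ell n^{O(\delta)}$ bits in total, and we analyze the correct ones.

Let $\bar w=\lfloor w/t\rfloor$, so that every edge of the $t$-core has $|\sum_i\bar w(e_i)|\le k$. Call an integer \emph{$r$-short} if it is a signed sum of at most $(3k)^{r+1}$ terms, each equal to $1$ or to some $\bar w(u)$. Let $I=\lceil\log^{0.9}n\rceil$. There are $\exp(n^{o(1)})$ integers that are $(I+1)$-short, and each has $\poly(n)$ bits. So some prime $p\le\exp(n^{o(1)})$ divides none of the nonzero ones. Guess $p$. A residue is \emph{$r$-valid} if it is congruent to an $r$-short integer. The \emph{true residue} of $u$ is $\bar w(u)\bmod p$.

{\em (a) Lists of residues.} Each small vertex gets its guessed true residue as its list. Let $u\in V_i$ be large. An edge through $u$ \emph{votes} for minus the sum of $\bar w$ over its other vertices. The number of votes for a residue $a$, divided by $d_i$, is
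\[
\E_{\theta\in\mathbb Z_p}\big[e^{2\pi\mathrm i\theta a/p}\,\nabla^\theta(u)\big].
\]
Here $\nabla^\theta$ is the gradient of the constant $1$ for the functions $e^{2\pi\mathrm i\theta\bar w/p}$, and $|\nabla^\theta|\le\Lambda$. By Hoeffding's inequality, some $n^{o(1)}$ frequencies $\theta$ approximate this average to within $\eta$ for all $u$ and $a$. Guess them, and guess a nearby net element for each of their gradients. Outside a set of vertices of measure $O(\sqrt\eta)$, this estimates the normalized votes for all $a$ to within $O(\sqrt\eta)$.

Let the list of $u$ consist of the residues within distance $k$ of a residue whose estimate has modulus at least $\gamma^2$. Empty the list if it has more than $\log^4n$ members. Suppose that the estimates at $u$ are accurate. Then its list is not emptied, and all its members are $0$-valid. If also $u\in K_t$, then some residue within distance $k$ of its true residue has at least $\gamma d_i/(2k+1)$ votes. So the true residue is listed.

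{\em (b) Removing all invalid residues.} Let $\gamma'=\gamma/(2k)$, and run $I$ rounds. In each round, perform a fresh sampling step and guess the true residues on $U$.

Consider an $i$-sampled edge through $u\in V_i$. It \emph{supports} a residue $a$ in the list of $u$ if the residues along the edge can be made to sum, modulo $p$, to a number in $[-k,k]$. In this sum $u$ takes $a$, the large vertices on the opposite side take members of their lists, and the other vertices take their true residues. Simultaneously delete all residues of large vertices that have fewer than $\gamma'R^8/2$ supporting edges.

Let $Z_r$ be the set of vertices whose list after $r$ rounds has a member that is not $r$-valid. Then $Z_{r+1}\subseteq Z_r$ and $\pi(Z_0)=O(\sqrt\eta)\le R^{-2}$. An edge that avoids $Z_r$ on the opposite side supports only $(r+1)$-valid residues. So each vertex of $Z_{r+1}$ lies on at least $\gamma'R^8/2$ sampled edges that meet $Z_r$ on both sides. By Markov's inequality and (P3),
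\[
\E[\pi(Z_{r+1})\mid Z_r]\le\frac{2k\lambda}{\gamma'}\,\pi(Z_r)\le\sqrt\lambda\,\pi(Z_r).
\]
Since $\lambda^{I/2}=n^{-\omega(1)}$, the set $Z_I$ is empty with probability $1-o(1)$.

{\em (c) Most true residues survive.} For the analysis, maintain a set of \emph{healthy} vertices, initially $K_t$. A vertex leaves the set in one of two ways. It \emph{fails} if its list lacks its true residue. It \emph{starves} if fewer than $\gamma'd_i$ of its core edges have all their large vertices healthy. Carry out all removals before the first round and after each round.

By Lemma \ref{lem:sample}, a healthy vertex fails in a given round with probability $O(R^{-8}/\gamma')$. So with probability at least $9/10$, the failed vertices have measure $f=\tilde O(R^{-8})$. Let $X$ be the set of all removed vertices. Count the core edges that meet $X$, charging each to its first removed vertex. This gives
\[
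\gamma\,\pi(X)/k\le\Lambda f+\gamma'\pi(X).
\]
Hence $\pi(X)=\tilde O(R^{-8})$. From now on we assume this, and that $Z_I=\emptyset$.

{\em (d) From residues to real weights.} A \emph{node} is a vertex together with a member of its list. The \emph{true node} of a healthy or small vertex is the one with its true residue. A \emph{relation} is an edge together with a node for each of its vertices, such that the residues sum modulo $p$ to a number in $[-k,k]$. For a real function $g$ on the nodes, let
\[
Q(g)=\sum_{\text{relations}}\Big(\sum_{v\text{ in the relation}}g(v)\Big)^2.
\]
Lift each node to the $I$-short integer congruent to its residue, and call the result $g^*$. By the choice of $p$, this lift is unique, it equals $\bar w$ on true nodes, and it sums to a number in $[-k,k]$ on \emph{every} relation. So $Q(g^*)=\tilde O(m)$.

Given a set $S$ of nodes, call a node $v$ \emph{rigid} if $|g(v)|\le n\sqrt{Q(g)}$ whenever $g$ vanishes on $S$. We show in (e) that some $S$ with $|S|\le\ell n^{O(\delta)}$ makes the true nodes rigid for all healthy vertices outside a set of measure $kR^{-8}$. Guess $S$, and add the nodes of the small vertices to it.

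The parameters of our scheme are values on $S$. Extend them to all nodes so as to minimize $Q$, taking the minimizer of least norm. The extension is linear, so it gives a form for each node. A vertex receives the forms of its nodes, and the zero form.

Let $g$ be the extension of $g^*|_S$. Then $g^*-g$ vanishes on $S$, and $Q(g^*-g)\le Q(g^*)$. On rigid nodes, therefore,
\[
|g^*-g|\le\tilde O(n\sqrt m)\le n^{k-1}-1.
\]
So the values of $tg$ at the true nodes give the required $\hat w$.

{\em (e) Few nodes make the rest rigid.} Enlarging $S$ preserves rigidity, so we may treat each large part $i$ separately. Let $H$ be the set of true nodes of its healthy vertices. Let $L=\ell n^{O(\delta)}$ be large enough. Suppose that every $S$ with $|S|\le L$ leaves at least $R^{-8}n_i$ nodes of $H$ nonrigid. Choose $v_1,\dots,v_L$ in turn, each uniformly among the nodes of $H$ that are nonrigid given its predecessors.

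Independently, let $g$ be Gaussian with density proportional to $\exp(-\frac12Q(g)-\tau\sum_vg(v)^2)$. For small enough $\tau>0$, nonrigidity implies that $g(v_j)$ has variance at least $n^2$ given $g(v_1),\dots,g(v_{j-1})$. Let $x=e^{2\pi\mathrm ig/n}$. Given its predecessors, $x(v_j)$ is then nearly uniform on the circle, and falls in any fixed disc of radius $1/2$ with probability at most $1/4$.

Say that a function $F$ on $H$ \emph{predicts} $x$ if $|F(v_j)-x(v_j)|\le1/2$ for at least $3L/4$ indices $j$. A fixed $F$ predicts $x$ with probability at most $2^L4^{-3L/4}=2^{-L/2}$.

On the other hand, the sum of $g$ on a relation has variance at most $1$. So with probability $1-o(1)$, the product of $x$ on every relation is within $\eta$ of $1$. In that case $\overline{x(v)}$, for $v\in H$, is within $\eta$ of the average, over the relations through $v$, of the product of $x$ on their other nodes. There are at least $\gamma'd_i$ such relations.

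Group the relations by the list positions of their nodes. This expresses the sum of those products, divided by $d_i$, through $\tilde O(1)$ gradients of indicator functions that do not depend on $g$. By (P4), there is an affordable family $\mathcal F$, independent of $g$, with the following property. With probability $1-o(1)$, one of its members is within $1/2$ of $x$ on all but $\tilde O(\eta)n_i$ nodes of $H$.

Each $v_j$ is independent of $g$, so it is one of these exceptional nodes with probability $\tilde O(\eta R^8)=o(1)$. Hence some member of $\mathcal F$ predicts $x$ with probability $1-o(1)$. For $L\ge4\log_2|\mathcal F|+4$, this contradicts the union bound.
\end{proof}

\end{document}
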